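# A distributed 2-approximation for covering uncrossable families in $O(n\sqrt{D}\log n)$ rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider covering an uncrossable set-family by a minimum cost set of edges in a synchronous network with $n$ nodes, diameter $D$, messages of $O(\log n)$ bits, and polynomially bounded nonnegative integer costs. Nutov and Sadeh [16] gave a 2-approximation algorithm that uses $O(nD)$ rounds, assuming that every node can locally compute the minimal sets left uncovered by a given edge set. They asked whether fewer rounds suffice.

Under the same assumption, we give a deterministic 2-approximation algorithm that uses $O(n\sqrt D\log n)$ rounds. This is faster whenever $D=\omega(\log^2 n)$, and it lowers the worst case from $O(n^2)$ to $O(n^{3/2}\log n)$ with no loss in the ratio. The number of messages grows from $O(n^2\log D)$ to $O(n^2\sqrt D\log n)$. As consequences we obtain, in the same model:

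(i) Ratio 2 for Steiner Forest, $T$-Join, and Point to Point Connection in $O(n\sqrt D\log n)$ rounds.

(ii) Ratio $O(\log k)$ for Steiner Network with maximum requirement $k$ in $O(kn\sqrt D\log n)$ rounds.

## 1 Introduction

### 1.1 Problems considered and results

In distributed network design, the nodes of a network must select a cheap subnetwork with given connectivity properties, although each node sees only its own edges. The primal-dual method gives ratio 2 for many such problems. However, it selects edges one at a time, and each selection depends on all earlier ones. Consulting the whole network for every selection takes $\Theta(nD)$ rounds in the worst case. We show how to avoid most of these consultations while keeping the ratio.

We work in the synchronous CONGEST model. The network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes and hop diameter $D$. In a round, every node may send $O(\log n)$ bits to each neighbor. Nodes have distinct $O(\log n)$-bit IDs, and the ID of an edge is the pair of IDs of its ends. Every edge $e$ has a cost $c(e)$ that is known to its ends. Throughout, costs are integers between $0$ and $W=n^{O(1)}$, so a cost fits in a message.

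Almost all our communication uses one known primitive, the elimination upcast of Peleg [17] (see also [8]). Its short proof is recalled in Section 2. The *greedy basis* of a totally ordered set of matroid elements is obtained by scanning them in increasing order, and keeping each one that is independent of those already kept.

**Proposition 1.1** *Suppose that a BFS tree is given, that all nodes know a matroid on a totally ordered set of $O(\log n)$-bit items, and that each node holds some items. Then the greedy basis $B$ of the set of all items held can be made known to all nodes in $O(D+|B|)$ rounds and $O(n(1+|B|))$ messages.*

**Definition 1.1** *Let $\mathcal F\subseteq 2^V$.*

- *$\mathcal F$ is* uncrossable *if for all $X,Y\in\mathcal F$ it contains both $X\cap Y$ and $X\cup Y$, or both $X-Y$ and $Y-X$.*
- *An edge* covers *a set if exactly one of its ends is in the set. For an edge set $I$, the* residual family *$\mathcal F_I$ consists of the members of $\mathcal F$ covered by no edge of $I$. If $\mathcal F_I=\emptyset$, then $I$ is an $\mathcal F$-cover.*
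- *The inclusion minimal members of $\mathcal F$ are its* cores.

**Set-Family Edge-Cover**
*Instance:* A network $G=(V,E)$ with edge costs $c$, and a family $\mathcal F\subseteq 2^V$ that has a cover in $E$.
*Objective:* Find an $\mathcal F$-cover of minimum cost.

We access the family in the same way as [16].

**Assumption 1:** Some information of $O(n\log n)$ bits is known in advance. From it, every node can locally compute the cores of $\mathcal F_I$ for any given $I\subseteq E$.

The main theorem of Nutov and Sadeh [16] states that, for uncrossable $\mathcal F$ and under Assumption 1, ratio 2 is achievable with $O(nD)$ rounds and $O(n^2\log D)$ messages. They left open whether the number of rounds can be reduced. Our main result shows that it can. Let $\mathsf{opt}$ be the optimal cost, and let $\mathsf{opt}^*\le\mathsf{opt}$ be the value of the standard LP-relaxation (see Section 2).

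**Theorem 1.2** *Let $\mathcal F$ be uncrossable and let Assumption 1 hold. In the model above, for every integer $d\ge 2+2\ln n$, there is a deterministic algorithm that computes an inclusion minimal $\mathcal F$-cover of cost at most $2\,\mathsf{opt}^*$ using*
$$O\Big(nd+\frac{nD\log^2 n}{d}\Big)\ \text{rounds}\qquad\text{and}\qquad O(n^2d)\ \text{messages}.$$
*In particular, ratio 2 is achievable with $O(n\sqrt D\log n)$ rounds and $O(n^2\sqrt D\log n)$ messages. If cores can be computed in polynomial time, then all local computations take polynomial time.*

To the best of our knowledge, no algorithm with ratio 2 was known to run in $n^{2-\Omega(1)}$ rounds on all networks. The improvement concerns synchronous rounds only, and it is paid for by more messages. For $D=O(\log^2 n)$ the round bound of [16] is at least as good as ours. Choosing between the two algorithms according to the depth of a BFS tree gives $O(n\cdot\min\{D,\sqrt D\log n\})$ rounds.

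The idea is as follows. When the primal-dual algorithm raises $a$ dual variables, the charge to its solution grows at rate at most $2a-1$, one less than ratio 2 permits. We spend this spare unit on briefly raising the variables of a few additional sets, which we call hubs. Each part of the current partition of $V$ announces at most $d$ of its nearly tight edges. The hubs are chosen so that a part that announces $d$ edges has an announced edge to a hub. Since the hub keeps growing, this edge becomes tight no later than any unannounced edge of the part. Consequently, an unannounced edge is needed only between two parts that already contain hubs, and this happens only $O(n\log n/d)$ times.

Here are three standard special cases, with their uncrossable families (see [10]).

**Steiner Forest**
Given disjoint groups $R_1,\dots,R_g\subseteq V$, connect each group at minimum total cost. The family consists of the sets that contain some but not all of the nodes of some group.

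**$T$-Join**
Given $T\subseteq V$ of even size, find a cheapest edge set whose set of odd degree nodes is $T$. The family is $\{S:|S\cap T|\text{ is odd}\}$, and its minimal covers are $T$-joins.

**Point to Point Connection**
Given disjoint $P,Q\subseteq V$ of equal size, find a cheapest edge set in which every component meets $P$ and $Q$ in equally many nodes. The family is $\{S:|S\cap P|\ne|S\cap Q|\}$.

In each case the cores of $\mathcal F_I$ are the components of $(V,I)$ that belong to $\mathcal F$. Thus Assumption 1 holds once every node has broadcast its label, namely its group or its membership in $T$, $P$, $Q$. This takes $O(n)$ rounds and $O(n^2)$ messages, and we get:

**Theorem 1.3** *In the model above, if every node knows its own label, then* Steiner Forest, $T$-Join, *and* Point to Point Connection *admit deterministic 2-approximation algorithms with $O(n\sqrt D\log n)$ rounds and $O(n^2\sqrt D\log n)$ messages.*

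For general uncrossable families a nearly linear number of rounds is necessary, even if the family is fixed and only the costs are unknown. The proof is a routine reduction in the style of [15].

**Theorem 1.4** *Let $1\le\alpha\le n^{O(1)}$. Any algorithm that returns an $\alpha$-approximate cover with probability at least $2/3$ needs $\Omega(n/\log n)$ rounds, even on a fixed tree of diameter 3 with a fixed uncrossable family.*

**Proof:** Take two stars with adjacent centers $a_0,b_0$ and with leaves $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$. Let $\mathcal F=\{\{a_i,b_i\}:1\le i\le\ell\}$. Its members are pairwise disjoint, so it is uncrossable.

Given $X,Y\subseteq\{1,\dots,\ell\}$, call $a_0a_i$ expensive if $i\in X$, and call $b_0b_i$ expensive if $i\in Y$. Expensive edges cost $\lfloor\alpha\ell\rfloor+1$, and all other edges cost 1. An $\alpha$-approximate cover contains an expensive edge if and only if $X\cap Y\neq\emptyset$. Hence two players, each simulating one star, can decide set disjointness with $O(\log n)$ bits per round. This problem requires $\Omega(\ell)$ bits [14]. □

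It remains open whether ratio 2 is achievable in $\tilde O(n)$ rounds for all $D$.

Since Theorem 1.2 compares the solution with the LP value, it also applies to higher connectivity.

**Steiner Network**
Given integer requirements $0\le r(u,v)\le k$, each known to $u$ or to $v$, find a cheapest edge set that contains $r(u,v)$ edge-disjoint $uv$-paths for all $u,v$.

**Theorem 1.5** *In the model above, feasible instances of* Steiner Network *admit a deterministic $2H(k)$-approximation algorithm with $O(kn\sqrt D\log n)$ rounds and $O(kn^2\sqrt D\log n)$ messages, where $H(k)=1+\frac12+\dots+\frac1k$.*

Section 2 proves Theorem 1.2, and Section 3 proves Theorem 1.5. Table 1 compares the bounds.

| Problem | Approximation | Rounds | Messages |
|---|---|---|---|
| Set-Family Edge-Cover [16] | $2$ | $O(nD)$ | $O(n^2\log D)$ |
| Set-Family Edge-Cover | $2$ | $O(n\sqrt D\log n)$ | $O(n^2\sqrt D\log n)$ |
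| Steiner Forest [15] | $2$ | $O(gs+n)$ | – |
| Steiner Forest [5] | $2+\varepsilon$ | $\tilde O(\varepsilon^{-3}(\sqrt n+D)+\varepsilon^{-1}g)$ | – |
| Steiner Forest, $T$-Join, Point to Point Connection | $2$ | $O(n\sqrt D\log n)$ | $O(n^2\sqrt D\log n)$ |
| Steiner Network [16] | $2H(k)$ | $O(knD)$ | $O(kn^2\log D)$ |
| Steiner Network | $2H(k)$ | $O(kn\sqrt D\log n)$ | $O(kn^2\sqrt D\log n)$ |

Table 1: Rows with no citation are new. The first two rows assume an uncrossable family and Assumption 1. Here $g$ is the number of groups and $s$ is the shortest path diameter; both can be $\Theta(n)$.

### 1.2 Related work

The primal-dual method for these problems was developed by Agrawal, Klein, and Ravi [1] for Steiner Forest, by Goemans and Williamson [10] for proper families, and in [18, 9] for uncrossable families. In the centralized setting, Steiner Network has ratio 2 by iterative rounding [13], and Steiner Forest now has a ratio slightly below 2 [2, 12].

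The closest distributed work is [16]. From it we take Assumption 1 and the practice of keeping the primal and dual solutions at every node, which makes reverse delete a local computation.

Lenzen and Patt-Shamir [15] obtain ratio 2 for Steiner Forest by pipelining the merges that occur between changes of activity. Their bound is quadratic in the worst case. They also postpone such changes, which gives ratio $2+\varepsilon$. Coupette, Montaseri, and Lenzen [5] extend this to proper families. For constant $\varepsilon$, their algorithms for Steiner Forest and Point to Point Connection are much faster than ours, but their guarantee exceeds 2 and they do not treat general uncrossable families. Faster algorithms with larger ratios are also known for $k$-edge-connected spanning subgraphs [6, 7].

Two of our ingredients have precedents. Raising the variables of sets that need no cover appears in [11, 15, 2, 12]. Hitting short neighbor lists by a small set is a standard device in shortest path algorithms, see [3]. What is new here is to choose the additional growing sets as such a hitting set. This makes the primal-dual process predictable from few edges, at a cost that fits within ratio 2.

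## 2 Proof of Theorem 1.2

We begin with Proposition 1.1. Let $B_v$ be the greedy basis of the items held in the subtree of $v$, and let $u$ be a child of $v$. Consider an item of the subtree of $u$ that is among the first $i$ items of $B_v$. It is not spanned by smaller items, and the smaller items in the subtree of $v$ have rank less than $i$. So it is also among the first $i$ items of $B_u$.

Hence $v$ can find the $i$th item of $B_v$, or learn that there is none, by running the greedy algorithm on its own items and the first $i$ items of each child. A node of height $\ell$ sends this item, or an end mark, to its parent in round $\ell+i$. Since $|B_v|\le|B|$, every tree edge carries at most $|B|+1$ messages. Finally the root broadcasts $B$ in a pipeline. This proves the proposition.

Let $\delta(S)$ be the set of edges that cover $S$, and let $\deg_J(S)=|J\cap\delta(S)|$. The LP-relaxation and its dual are:

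$$\begin{array}{lll}\textbf{(P)}&\min&\sum_{e}c(e)x_e\\&\text{s.t.}&\sum_{e\in\delta(S)}x_e\ge1\quad\forall S\in\mathcal F\\&&x\ge0\end{array}\qquad\begin{array}{lll}\textbf{(D)}&\max&\sum_{S\in\mathcal F}y_S\\&\text{s.t.}&\sum_{S:\,e\in\delta(S)}y_S\le c(e)\quad\forall e\\&&y\ge0\end{array}$$

Sections 2.1–2.3 describe and analyze a centralized algorithm, and Section 2.4 shows how the network executes it exactly. The proof applies unchanged if only some edges, marked at their ends, may be used in the cover. The other edges then serve for communication only.

### 2.1 The algorithm

A set $X$ *splits* a set $A$ if $A\cap X$ and $A-X$ are both nonempty. We use two standard facts.

First, $\mathcal F_I$ is uncrossable, because an edge that covers $X\cap Y$, $X\cup Y$, $X-Y$, or $Y-X$ also covers $X$ or $Y$.

Second, no member $X$ of $\mathcal F_I$ splits a core $C$ of $\mathcal F_I$, since otherwise one of $C\cap X$ and $C-X$ would be a smaller member. In particular, the cores are pairwise disjoint.

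The algorithm maintains an edge set $I$ and a partition $\mathcal P$ of $V$ into *blocks*. Initially $I=\emptyset$, and the blocks are the cores of $\mathcal F$ and the remaining single nodes. To *buy* an edge that joins two blocks means to add it to $I$, merge these two blocks, and then, for each core of the new family $\mathcal F_I$, merge all blocks inside this core.

**Claim 2.1** *Every edge of $I$ lies inside a block, no member of $\mathcal F_I$ splits a block, and every core of $\mathcal F_I$ is a block.*

**Proof:** This holds initially. Suppose that an edge joining blocks $A$ and $B$ is bought. A member of the new residual family splits neither $A$ nor $B$, and is not covered by this edge, so it does not split $A\cup B$. Thus each new core is a union of blocks. It becomes a single block, and no member splits it. □

We keep a variable $y_S$ for each $S\in\mathcal F$ and an auxiliary variable $z_S$ for each $S\subseteq V$, all initially zero. The *residual cost* of an edge is
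$$\bar c(e)=c(e)-\sum_{S:\,e\in\delta(S)}(y_S+z_S),$$
where $y_S=0$ for $S\notin\mathcal F$. The edge is *tight* if $\bar c(e)=0$.

The variables grow with a continuous *time* parameter, which is unrelated to communication rounds. Put
$$\lambda=1+\ln n,\qquad h=\frac{12\lambda n}{d},\qquad q=\lceil16h\rceil,$$
and recall that $d\ge2\lambda$. *Phase* $j$ occupies the time interval $[t_j,t_{j+1})$, where
$$t_1=0,\qquad \Delta_j=\frac{\max\{t_j,1/2\}}{q},\qquad t_{j+1}=t_j+\Delta_j .$$
The lengths $\Delta_j$ are nondecreasing. Let $\mathcal P_j$ be the partition at the start of phase $j$. The phase has three steps.

1. **Lists.** The *link* of two adjacent blocks of $\mathcal P_j$ is the first edge between them, where edges are ordered by residual cost and then by ID. Two blocks are *close* if their link has residual cost less than $2\Delta_j$. The *list* $L_j(A)$ consists of the first $d$ blocks close to $A$, in the order of their links, or of all of them if there are fewer. A block $A$ is *heavy* if $|L_j(A)|=d$, and *light* otherwise. Let $K_j$ be the set of links of all pairs $A,B$ with $B\in L_j(A)$.

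2. **Hubs.** Choose a set $\mathcal H_j\subseteq\mathcal P_j$ that meets the list of every heavy block. To do so, repeatedly pick a block that lies in the most such lists not yet met, breaking ties by smallest node ID. The members of $\mathcal H_j$ are the *hubs* of phase $j$. They are *live* during phases $j,\dots,j+3$.

3. **Growth.** Call a current block *active* if it is a core of $\mathcal F_I$ or contains a live hub. While the time is less than $t_{j+1}$, do the following.
   - If some tight edge joins two blocks, buy one such edge without advancing time. Prefer edges of $K_j$, and break remaining ties by ID.
   - Otherwise, advance time. Raise at unit rate $y_A$ for every core $A$, and $z_A$ for every other active block $A$.

The process stops as soon as $\mathcal F_I=\emptyset$, say at time $t^*$. Then we apply *reverse delete*: scan $I$ from the last edge bought to the first, and discard an edge if the remaining edges still cover $\mathcal F$. The resulting inclusion minimal cover $J$ is the output.

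An edge inside a block loses no residual cost. An edge joining two blocks loses residual cost at a rate equal to the number of active blocks among the two. Time does not advance while such an edge is tight. Hence $\bar c\ge0$ always, and $y$ is feasible for **(D)**.

Some core grows at all times, and a spanning forest of the usable edges is a cover. Therefore
$$t^*\le\sum_S y_S\le\mathsf{opt}^*\le nW. \tag{1}$$
Time reaches $1/2$ after $q$ phases, and then at least doubles every $q$ phases. So there are $O(q\log n)$ phases.

### 2.2 The effect of the hubs

Let $\mathcal N_j\subseteq\mathcal P_j$ consist of the heavy blocks of phase $j$ and all blocks close to them. Note that $\mathcal H_j\subseteq\mathcal N_j$.

**Lemma 2.2** $\sum_j|\mathcal N_j|\le12n$ *and* $\sum_j|\mathcal H_j|\le h$.

**Proof:** We first show that
$$|\mathcal H_j|\le\lambda|\mathcal N_j|/d\le|\mathcal N_j|/2. \tag{2}$$
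This is trivial if no block is heavy. Otherwise $|\mathcal N_j|\ge d$, and the list of each heavy block is a $d$-subset of $\mathcal N_j$. Every greedy pick therefore meets at least a $d/|\mathcal N_j|$ fraction of the remaining lists. After $i$ picks, at most $n\exp(-id/|\mathcal N_j|)$ lists remain. So there are at most $1+(|\mathcal N_j|/d)\ln n$ picks, which gives (2).

Now suppose that phase $j+4$ is reached. Let $A,B\in\mathcal P_j$ be close, and suppose that at some time $t\in[t_j,t_j+2\Delta_j]$ the block containing $A$ contains a member of $\mathcal H_j$. The block containing $A$ then stays active until time $t_{j+4}\ge t+2\Delta_j$. The link of $A$ and $B$ has residual cost less than $2\Delta_j$, and loses it at rate at least 1 while $A$ and $B$ lie in different blocks. Hence $A$ and $B$ lie in the same block before time $t+2\Delta_j$.

Every heavy block is close to a member of $\mathcal H_j$, and every other member of $\mathcal N_j$ is close to a heavy block. Applying the last observation twice, we see that every member of $\mathcal N_j$ lies in a block of $\mathcal P_{j+4}$ that contains a member of $\mathcal H_j$. By (2),
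$$|\mathcal P_j|-|\mathcal P_{j+4}|\ge|\mathcal N_j|-|\mathcal H_j|\ge|\mathcal N_j|/2 .$$
The left-hand sides sum to at most $4n$, so these phases contribute at most $8n$ to $\sum_j|\mathcal N_j|$. The last four phases contribute at most $4n$. This proves the first bound, and the second follows from (2). □

Call a purchase in phase $j$ a *surprise* if the edge bought is not in $K_j$. The next lemma is the reason for introducing hubs.

**Lemma 2.3** *There are at most $|\mathcal H_j|$ surprises in phase $j$, and hence at most $h$ in total.*

**Proof:** We show that each of the two blocks joined by a surprise contains a member of $\mathcal H_j$. Every surprise then reduces the number of such blocks, and the lemma follows.

Consider the moment just before a surprise edge $e$ is bought, at time $t\in[t_j,t_{j+1})$. By the preference rule,
$$\text{no tight edge of }K_j\text{ joins two current blocks.} \tag{3}$$
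Let $A,B\in\mathcal P_j$ contain the ends of $e$. Let $\alpha$ be the total time in $[t_j,t]$ during which the block containing $A$ was active, and define $\beta$ likewise for $B$. Then $\alpha,\beta\le t-t_j<\Delta_j$.

The sets $A$ and $B$ have been in different blocks so far. So every edge between them has lost exactly $\alpha+\beta$ of its residual cost in this phase. Since $e$ is tight and $\bar c\ge0$, the link of $A$ and $B$ is tight too. Its residual cost at time $t_j$ was therefore $\alpha+\beta<2\Delta_j$, so $A$ and $B$ were close. By (3) this link is not in $K_j$. Thus $B\notin L_j(A)$ and $A\notin L_j(B)$, and both $A$ and $B$ are heavy.

Choose $X\in L_j(A)\cap\mathcal H_j$, and let $f\in K_j$ be the link of $A$ and $X$. Since $X$ is on the list of $A$ and $B$ is not, $f$ had residual cost at most $\alpha+\beta$ at time $t_j$.

Suppose that $A$ and $X$ still lie in different blocks. The block containing $X$ has been active throughout the phase, so $f$ has lost
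$$\alpha+(t-t_j)\ge\alpha+\beta .$$
Then $f$ is tight, contradicting (3). So the block containing $A$ contains $X$. The same argument applies to $B$. □

### 2.3 The approximation ratio

The following is the witness set argument of [18]. We include the proof because we need both the additional sets and the term $-1$.

**Lemma 2.4** *Let $Z$ be an inclusion minimal cover of a nonempty uncrossable family $\mathcal G$. Let $\mathcal A$ be a collection of pairwise disjoint nonempty sets that includes all cores of $\mathcal G$, and suppose that no member of $\mathcal G$ splits a member of $\mathcal A$. Then*
$$\sum_{A\in\mathcal A}\deg_Z(A)\le2|\mathcal A|-1 .$$

**Proof:** By minimality, each $e\in Z$ has a *witness* $S_e\in\mathcal G$ that is covered by $e$ and by no other edge of $Z$. Choose the witnesses to minimize $\sum_e|S_e|$ and, subject to this, to maximize $\sum_e|S_e|^2$.

We claim that the witnesses form a laminar family. Suppose that $S_e$ and $S_f$ intersect and that neither contains the other. Let $X,X'\in\mathcal G$ be the two sets given by uncrossability. Any edge covers at most as many of $X,X'$ as it covers of $S_e,S_f$. So in $Z$ only $e$ and $f$ can cover $X$ or $X'$, and each covers at most one of them. Both sets are covered, so they are witnesses for $e$ and $f$ in some order. Substituting them decreases the first sum if they are the differences. Otherwise it preserves the first sum and increases the second. Either case contradicts the choice of the witnesses.

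The witnesses and $V$ form a tree under inclusion, with root $V$ and $N=|Z|+1\ge2$ vertices. Map each node $v\in V$ to the smallest of these sets that contains it. An edge $e\in Z$ covers no witness except $S_e$, so its ends are mapped to $S_e$ and to the parent of $S_e$. This identifies $Z$ with the edges of the tree.

All nodes of a set $A\in\mathcal A$ are mapped to the same vertex, which we *mark*. Let $a\le|\mathcal A|$ be the number of marked vertices. Then $\sum_{A}\deg_Z(A)$ is at most the sum of their degrees in the tree.

A vertex with no children contains a core, and so it is marked. Hence every unmarked vertex has degree at least 2, except possibly the root, whose degree is at least 1. The degrees of the marked vertices therefore sum to at most
$$2(N-1)-\big(2(N-a)-1\big)=2a-1. \qquad\square$$

**Lemma 2.5** $c(J)\le2\,\mathsf{opt}^*$.

**Proof:** If $t^*=0$, then only edges of cost zero were bought, so assume $t^*>0$. When time first advances, no edge of cost zero joins two blocks. The last edge bought thus has cost at least 1. It lost residual cost at rate at most 2, so $t^*\ge1/2$. It follows that $\Delta_j\le t^*/q$ for every phase that is started.

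Each hub is live for at most four phases, and at any time the number of growing $z$-variables is at most the number of live hubs. By Lemma 2.2,
$$\sum_S z_S\le h\cdot\frac{4t^*}{q}\le\frac{t^*}{4}. \tag{4}$$

Consider a time $t$ at which variables grow. Let $I_t$ be the set of edges bought so far, and let $\mathcal A_t$ be the collection of active blocks. The set $J-I_t$ covers $\mathcal F_{I_t}$, and we claim that it is a minimal cover. Indeed, when reverse delete examined an edge $e\in J-I_t$, all of $I_t\cup J$ was present, and some member of $\mathcal F$ was covered by $e$ alone. This member is in $\mathcal F_{I_t}$, and no other edge of $J$ covers it.

By Claim 2.1, edges of $I_t$ cover no block, and Lemma 2.4 applies to $\mathcal F_{I_t}$, $J-I_t$, and $\mathcal A_t$. Since all edges of $J$ end up tight,
$$c(J)=\int_0^{t^*}\sum_{A\in\mathcal A_t}\deg_J(A)\,dt\le\int_0^{t^*}\big(2|\mathcal A_t|-1\big)\,dt=2\sum_Sy_S+2\sum_Sz_S-t^* .$$
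By (1) and (4), this is at most $2\,\mathsf{opt}^*-t^*/2$. □

### 2.4 The distributed implementation

The network first elects a leader [4] and builds a BFS tree. Neighbors exchange IDs. All nodes learn $V$, the depth of the tree, and the information of Assumption 1. This takes $O(n)$ rounds and $O(n^2)$ messages.

Every node keeps a copy of the state of the algorithm: the time, $I$ in order of purchase, $\mathcal P$, the hubs, and the nonzero variables. It can therefore compute the residual cost of any edge from the ends and the original cost of that edge. Only such triples are sent, so no fractional values are ever transmitted.

Once the lists are known, Step 2 needs no communication, and neither does reverse delete. It remains to implement Steps 1 and 3.

Collecting all lists anew in every phase would be too expensive, so we first show that few pairs need to be reported. Let $\Lambda_j$ be the set of close pairs of phase $j$ in which both blocks are light. Put $\Lambda_j=\emptyset$ before the first phase and after the last one.

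**Lemma 2.6** $\sum_j|\Lambda_j-\Lambda_{j-1}|\le14nd$.

**Proof:** The sum equals $\sum_j|\Lambda_j-\Lambda_{j+1}|$. Let $\{A,B\}\in\Lambda_j-\Lambda_{j+1}$. If phase $j+1$ exists and $A,B\in\mathcal P_{j+1}$, then $A$ and $B$ are still close, because residual costs do not increase and $\Delta_{j+1}\ge\Delta_j$. So one of the two blocks, say $A$, satisfies one of the following:

(a) $j$ is the last phase with $A\in\mathcal P_j$;

(b) $A$ is heavy in phase $j+1$.

Charge the pair to $(A,j)$. Since $A$ is light in phase $j$, fewer than $d$ pairs are charged to $(A,j)$. All blocks that ever occur form a laminar family, so (a) occurs fewer than $2n$ times. By Lemma 2.2, (b) occurs at most $12n$ times. □

**Implementing Step 1.** Assume inductively that all nodes know the lists of phase $j-1$ and their links. They then know $\Lambda_{j-1}$. Call a pair in $\Lambda_{j-1}$ *old* if both of its blocks are in $\mathcal P_j$. All edges between the blocks of an old pair have lost the same amount of residual cost. Its link is therefore unchanged, and all nodes know it.

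Node $u$ holds the item $(u,v,c(uv))$ for each edge $uv$ such that $\bar c(uv)<2\Delta_j$ and the blocks $A\ni u$ and $B\ni v$ are distinct and do not form an old pair. We say that this item goes from $A$ to $B$. Order the items by residual cost, then by edge ID, and then by direction. Call a set of items independent if:

- for each ordered pair $(A,B)$, at most one item goes from $A$ to $B$; and
- for each $A$, at most $d$ items go from $A$.

These are capacity constraints on a laminar family of sets of items, so they define a matroid. For each $A$, its greedy basis contains the links to the first $d$ close blocks that do not form an old pair with $A$, or to all of them if there are fewer. We make this basis known by Proposition 1.1. From it and from the old pairs, every node computes all the lists and $K_j$.

To bound the size of the basis, note that a block in $\mathcal N_j$ contributes at most $d$ items. If $A\notin\mathcal N_j$, then every close pair containing $A$ is in $\Lambda_j$, and those that are not old are in $\Lambda_j-\Lambda_{j-1}$. So the basis has at most
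$$d|\mathcal N_j|+2|\Lambda_j-\Lambda_{j-1}|$$
items. By Lemmas 2.2 and 2.6, these sizes sum to at most $40nd$ over all phases.

**Implementing Step 3.** From the current state, every node computes the same *forecast*: the rest of the phase as it would run if only edges of $K_j$ were considered for purchase.

The *alarm time* of an edge $e$ is the first time $t<t_{j+1}$ at which, after all forecast purchases at time $t$, the forecast has not stopped, $e$ is tight, and $e$ joins two blocks. If there is no such time, $e$ has no alarm. Any node can compute the alarm time from the ends and the cost of $e$.

Using Proposition 1.1 with a matroid of rank 1, the network finds the edge with the earliest alarm, breaking ties by ID. The algorithm prefers edges of $K_j$, so it agrees with the forecast up to the earliest alarm time, including the forecast purchases at that time. Its next action is to buy exactly the edge found, and this purchase is a surprise.

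All nodes advance their state accordingly, buy this edge, and compute a new forecast. If no edge has an alarm, the forecast is correct until the phase ends or the algorithm stops. By Lemma 2.3, phase $j$ needs at most $|\mathcal H_j|+1$ such selections.

**Complexity.** Proposition 1.1 is applied $O(q\log n+h)=O(q\log n)$ times, and the bases have total size at most $40nd+h=O(nd)$. Since $q=O(1+n\log n/d)$ and $d>\ln n$, the number of rounds is
$$O(nd+Dq\log n)=O\Big(nd+\frac{nD\log^2n}{d}\Big),$$
and the number of messages is $O(n^2d+nq\log n)=O(n^2d)$.

The depth $D'$ of the BFS tree satisfies $D/2\le D'\le D$. Choosing $d=\lceil2\lambda\sqrt{D'}\,\rceil$ gives $O(n\sqrt D\log n)$ rounds and $O(n^2\sqrt D\log n)$ messages.

Finally, consider local computation. There are polynomially many forecasts, each with at most $n-1$ purchases. The boundaries of the first $\ell$ phases are multiples of $1/(2q^{\ell})$. Residual costs decrease at rate 0, 1, or 2, so each purchase at most doubles the common denominator needed for times and variables. Thus all numbers have polynomial length, and the local work is polynomial apart from polynomially many core computations.

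Together with Lemma 2.5, this proves Theorem 1.2.

## 3 Proof of Theorem 1.5

We use the augmentation scheme of Goemans et al. [9], with Theorem 1.2 as the subroutine. Let $f(S)$ be the largest requirement between a node in $S$ and a node outside $S$, and put $f(\emptyset)=f(V)=0$.

Let $R$ be a maximum weight spanning forest of the graph of requirements. Then $f(S)$ is the largest requirement of a pair in $R$ that $S$ separates, or zero if there is none. Proposition 1.1, applied to the graphic matroid, makes $R$ known to all nodes in $O(n)$ rounds and $O(n^2)$ messages.

Start with $M=\emptyset$ and perform iterations $i=k,k-1,\dots,1$. At the start of iteration $i$, all nodes know the partial solution $M$, and $f(S)-\deg_M(S)\le i$ for every $S$. It is shown in [9] that under this condition the family
$$\mathcal F=\{S\subseteq V: f(S)-\deg_M(S)=i\}$$
is uncrossable. We cover it by edges of $E-M$ using Theorem 1.2, and add the cover to $M$. This restores the condition for $i-1$. After the last iteration, $M$ is feasible by Menger's theorem.

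We check that cores can be computed locally. Let $I\subseteq E-M$. Every set $S$ that separates a pair $uv\in R$ has $\deg_{M\cup I}(S)\ge r(u,v)-i$. Moreover, $S\in\mathcal F_I$ if and only if equality holds for some such pair. So for each $uv\in R$ whose minimum cut in $(V,M\cup I)$ has value $r(u,v)-i$, a node computes by maximum flow the smallest minimum cut side containing $u$, and the one containing $v$. The inclusion minimal sets among these are the cores of $\mathcal F_I$. This uses only $R$ and $M$, which all nodes already know, so no further communication is needed.

Let $O$ be an optimal solution. For every $S\in\mathcal F$ we have $\deg_{O-M}(S)\ge f(S)-\deg_M(S)=i$. Hence assigning $1/i$ to each edge of $O-M$ is feasible for **(P)**. By Theorem 1.2, iteration $i$ costs at most $2\,\mathsf{opt}/i$, and the total cost is at most $2H(k)\cdot\mathsf{opt}$. Each of the $k$ iterations uses $O(n\sqrt D\log n)$ rounds and $O(n^2\sqrt D\log n)$ messages. This proves Theorem 1.5.
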